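# Almost exact finite characterizations of smooth min-max games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case guarantees for first-order min-max methods are derived from inequalities between finitely many iterates, gradients and function values. Krivchenko, Gasnikov and Kovalev recently gave four such inequalities for $L$-smooth, $\mu$-strongly-convex–strongly-concave functions. They are necessary for interpolation, but not sufficient. We make them level $0$ of a hierarchy of finite semidefinite systems and prove a converse. For every $\varepsilon>0$, any $n$ data points that pass a level polylogarithmic in $n$ are interpolated by a function with parameters $\mu-\varepsilon L$ and $L+\varepsilon L$. This level has quasi-polynomial size and depends neither on the dimension nor on the data. We also obtain exact interpolation conditions, in the form of an infinite family of quadratic inequalities.

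## 1 Introduction

We study the saddle point problem
$$\min_{x\in\mathbb R^{d_x}}\ \max_{y\in\mathbb R^{d_y}} f(x,y),$$
where $f$ has a Lipschitz gradient, is strongly convex in $x$ and is strongly concave in $y$.

A first-order method sees $f$ at finitely many points. The performance estimation problem (PEP) [1, 2] therefore replaces $f$ by finite data subject to constraints. Necessary constraints give valid worst-case bounds. To know that the bounds are tight, one also needs a converse: feasible data must come from an actual function.

Such a converse is known for smooth strongly convex functions [2], and for nonsmooth or bilinearly coupled convex–concave functions [3]. The general smooth convex–concave case is left open in [3]. The closest result is that of Krivchenko, Gasnikov and Kovalev [4, Theorem 7], who derive four necessary pairwise inequalities. The idea of strengthening constraints by requiring them to extend to additional points appears in Drori [5] and in Rubbens, Hendrickx and Taylor [6]. For $C^m$ norms without shape constraints, Fefferman [7] solves the interpolation problem up to a factor $1+\varepsilon$, at a cost that depends on the dimension. In PEP the dimension grows with the number $n$ of points, so a net of the ambient space is exponentially large.

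Here we impose the inequalities of [4] at sparse combinations of the data, and prove that combinations of polylogarithmically many vectors suffice (Theorem 5). The resulting system is necessary for the parameters $(\mu,L)$ and sufficient for $(\mu-\varepsilon L,L+\varepsilon L)$. For fixed $\varepsilon$ its size is $\exp((\log n)^{O(1)})$. By comparison, pairwise constraints on the original points can square the condition number, already for $n=3$ (Section 5). The proof also gives exact interpolation conditions (Theorem 4).

## 2 Preliminaries

We write $z=(x,y)\in\mathbb R^d$ with $d=d_x+d_y$. The Euclidean norm is $|\cdot|$, the $L^p$ norm of a random vector is $\|\cdot\|_p$, and $A[h]=\langle Ah,h\rangle$.

**Definition 1.** For real $\mu$ and $L>0$, the class $\mathcal S_{\mu,L}$ consists of the functions $f$ with $L$-Lipschitz gradient such that $f-\frac\mu2|x|^2+\frac\mu2|y|^2$ is convex in $x$ and concave in $y$.

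**Definition 2.** A sequence $\{(z_i,g_i,f_i)\}_{i\in I}$, with $g_i=(g_i^x,g_i^y)$, is *$\mathcal S_{\mu,L}$-interpolable* if some $f\in\mathcal S_{\mu,L}$ satisfies $f(z_i)=f_i$ and $\nabla f(z_i)=g_i$ for all $i\in I$.

From now on $0<\mu<L$ and $2\le n=|I|<\infty$. Put
$$d_{ij}=f_i-f_j-\langle g_j^x,x_i-x_j\rangle-\langle g_i^y,y_i-y_j\rangle,\qquad b_{ij}=f_i-f_j-\langle g_j,z_i-z_j\rangle .$$
We use three known results.

**Theorem 1** ([4, Theorem 7]). *An $\mathcal S_{\mu,L}$-interpolable sequence satisfies, for all $i,j$ and with $h=(h^x,h^y)=z_i-z_j$,*
$$|g_i-g_j|^2\le L^2|h|^2,\tag{1}$$
$$d_{ij}\ge\tfrac\mu2|h|^2,\tag{2}$$
$$d_{ij}\ge\frac{|g_i^x-g_j^x-\mu h^x|^2}{2(L-\mu)}+\tfrac\mu2|h^x|^2-\tfrac L2|h^y|^2,\tag{3}$$
$$d_{ij}\ge\frac{|g_i^y-g_j^y+\mu h^y|^2}{2(L-\mu)}+\tfrac\mu2|h^y|^2-\tfrac L2|h^x|^2.\tag{4}$$

**Theorem 2** ([2, Theorem 4]). *A finite sequence is interpolated by a convex function with $M$-Lipschitz gradient if and only if $b_{ij}\ge|g_i-g_j|^2/(2M)$ for all $i,j$.*

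**Theorem 3** (Burkholder [8]). *Let $(X_t)_{t=0}^T$ and $(Y_t)_{t=0}^T$ be Hilbert-valued martingales in the same filtration. Suppose that $|Y_0|\le|X_0|$ and $|Y_t-Y_{t-1}|\le|X_t-X_{t-1}|$ for all $t\ge1$. Then $\|Y_T\|_p\le(p^*-1)\|X_T\|_p$ for $1<p<\infty$, where $p^*=\max\{p,p/(p-1)\}$.*

To each ordered pair $(i,j)$ we attach four *directions*:
$$(x_i-x_j,\,0),\qquad (0,\,y_i-y_j),\qquad L^{-1}(g_i^x-g_j^x,\,0),\qquad L^{-1}(0,\,g_i^y-g_j^y).$$
We denote them by $v_e$, $e\in E$, where $|E|=N:=4n^2$. Reversing the pair changes their signs.

**Definition 3.** The *grid of level $k$* consists of the points
$$z_j+\sum_{l=1}^k t_lv_{e_l},\qquad j\in I,\quad e_l\in E,\quad t_l\in2^{-k}\mathbb Z\cap[0,k].$$
A sequence *passes level $k$* if values and gradients can be assigned to the grid points so that (1)–(4) hold for all pairs among the original points and the grid points.

The grids are nested, and level $0$ is the conclusion of Theorem 1.

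## 3 Auxiliary results

In this section $L=1$, which is arranged by dividing values and gradients by $L$. Fix $\gamma\in(0,1/3]$. The letter $C$ denotes positive constants that depend only on $\gamma$. Define matrices that are scalar on the $x$-block and on the $y$-block:
$$B_1=-A_1=(1+2\gamma)\mathrm{Id},\qquad A_2=\operatorname{diag}(\mu-3\gamma,\,-3/\gamma),\qquad B_2=\operatorname{diag}(3/\gamma,\,-\mu+3\gamma).$$
Their norms are at most $3/\gamma$, and
$$A_a+2\gamma\,\mathrm{Id}\preceq\operatorname{diag}(\mu,-\mu)\preceq B_a-2\gamma\,\mathrm{Id},\qquad a=1,2.\tag{5}$$
We also put $\hat A_a=A_a+\gamma\,\mathrm{Id}$ and $\hat B_a=B_a-\gamma\,\mathrm{Id}$.

Call $f$ *admissible* if $f-\frac12A_a[\cdot]$ is convex and $f-\frac12B_a[\cdot]$ is concave for $a=1,2$. The conditions with $a=1$ give smoothness, and those with $a=2$ give the curvature bounds in $x$ and $y$. Hence admissible functions belong to $\mathcal S_{\mu-3\gamma,1+3\gamma}$.

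### 3.1 Interpolating one curvature bound at a time

**Lemma 1.** *Every $f\in\mathcal S_{\mu,1}$ is admissible. If a finite sequence satisfies (1)–(4), then it has interpolants $F_1,F_2,G_1,G_2$ with $M$-Lipschitz gradients, $M=30/\gamma^3$, such that $F_a-\frac12\hat A_a[\cdot]$ is convex and $G_a-\frac12\hat B_a[\cdot]$ is concave.*

*Proof.* With $h=z_i-z_j$ we have
$$b_{ij}=d_{ij}+\langle g_i^y-g_j^y,h^y\rangle=-d_{ji}+\langle g_i^x-g_j^x,h^x\rangle .$$
Put $u=g_i^y-g_j^y+\mu h^y$. The first expression and (4) give
$$b_{ij}\ge\frac{|u|^2}{2(1-\mu)}+\langle u,h^y\rangle-\tfrac\mu2|h^y|^2-\tfrac12|h^x|^2\ge-\tfrac12|h|^2 .$$
The same expression with (1) and (2) gives
$$b_{ij}\ge\tfrac\mu2|h|^2-|h||h^y|\ge\tfrac{\mu-\gamma}2|h|^2-\tfrac1{2\gamma}|h^y|^2 .$$
The second expression, with (3) in place of (4), gives the symmetric upper bounds. Thus
$$\tfrac12A_a[h]+\gamma|h|^2\le b_{ij}\le\tfrac12B_a[h]-\gamma|h|^2,\qquad a=1,2.$$
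By Theorem 1 this holds for any two points of a function in $\mathcal S_{\mu,1}$, which proves the first claim.

Now subtract the values and gradients of $\frac12\hat A_a[\cdot]$ from the sequence. The new gaps $b_{ij}$ are at least $\frac\gamma2|h|^2$, and the new gradient differences have norm at most $5|h|/\gamma$. Apply Theorem 2 with constant $25/\gamma^3$ and add the quadratic back to obtain $F_a$. The construction of $G_a$ is symmetric. ∎

The remaining task is to meet all four bounds with a single function.

### 3.2 A dual description of admissible interpolation

**Definition 4.** A *test* consists of:

- a finite probability space with random indices $\mathbf i,\mathbf j\in I$;
- filtrations $(\mathcal F_t)_{t=0}^T$ and $(\mathcal F'_t)_{t=0}^T$, both ending with the full $\sigma$-algebra, such that $\mathbf j$ is $\mathcal F_0$-measurable and $\mathbf i$ is $\mathcal F_0'$-measurable;
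- labels $a_t,a_t'\in\{1,2\}$, predictable in the respective filtrations, with $a_0=a_0'=1$.

For a random vector $W$, let $D_0W=\mathbb E[W|\mathcal F_0]$ and $D_tW=\mathbb E[W|\mathcal F_t]-\mathbb E[W|\mathcal F_{t-1}]$. Define $D_t'$ in the same way from $(\mathcal F_t')$, and put
$$\mathcal AW=\sum_{t=0}^TA_{a_t}D_tW,\qquad \mathcal BW=\sum_{t=0}^TB_{a'_t}D'_tW,\qquad \mathcal H=\mathcal B-\mathcal A .$$
Martingale differences are orthogonal. So these operators are self-adjoint on $L^2$, and $\mathbb E\langle\mathcal AW,W\rangle=\sum_t\mathbb EA_{a_t}[D_tW]$, and likewise for $\mathcal B$. By (5), the spectrum of $\mathcal H$ lies in $[4\gamma,6/\gamma]$.

For a random point $U$ define
$$\operatorname{Lo}(U)=\mathbb E\big[f_{\mathbf j}+\langle g_{\mathbf j},U-z_{\mathbf j}\rangle+\tfrac12\langle\mathcal A(U-z_{\mathbf j}),U-z_{\mathbf j}\rangle\big],$$
$$\operatorname{Up}(U)=\mathbb E\big[f_{\mathbf i}+\langle g_{\mathbf i},U-z_{\mathbf i}\rangle+\tfrac12\langle\mathcal B(U-z_{\mathbf i}),U-z_{\mathbf i}\rangle\big],$$
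and $Q=\operatorname{Up}-\operatorname{Lo}$. With $\Delta=z_{\mathbf i}-z_{\mathbf j}$ and $\Gamma=g_{\mathbf i}-g_{\mathbf j}$, expansion gives
$$Q(z_{\mathbf i}+W)=\mathbb E\big[b_{\mathbf{ij}}-\tfrac12\langle\mathcal A\Delta,\Delta\rangle+\langle\Gamma-\mathcal A\Delta,W\rangle+\tfrac12\langle\mathcal HW,W\rangle\big].\tag{6}$$

The next lemma rests on the classical duality between convexity and martingales [9]. For a single two-sided Hessian bound, a related duality is developed in [10]. The last step of the proof is the envelope argument of Kirchheim and Kristensen [11].

**Lemma 2.** *A sequence has an admissible interpolant if and only if $Q(U)\ge0$ for every test and every $U$.*

*Proof.* Let $f$ be an admissible interpolant. The tangent inequality at $z_{\mathbf j}$, followed by conditional Jensen's inequality at each step of $\mathbb E[U|\mathcal F_t]$, gives $\operatorname{Lo}(U)\le\mathbb Ef(U)$. Likewise $\mathbb Ef(U)\le\operatorname{Up}(U)$.

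For the converse, put
$$l_j(z)=f_j+\langle g_j,z-z_j\rangle+\tfrac12A_1[z-z_j],\qquad l_i'(z)=f_i+\langle g_i,z-z_i\rangle+\tfrac12B_1[z-z_i].$$

*Step 1: a linear system.* Fix a finite set $X\subset\mathbb R^d$. Take unknowns $u(z),v(z)\in\mathbb R$ and $p_a(z),p'_a(z)\in\mathbb R^d$. For $z\in X$, $\tilde z\in X\setminus\{z\}$ and all $i,j,a$, require
$$l_j(z)\le u(z)\le v(z)\le l_i'(z),$$
$$u(\tilde z)\ge u(z)+\langle p_a(z),\tilde z-z\rangle+\tfrac12A_a[\tilde z-z],$$
$$v(\tilde z)\le v(z)+\langle p'_a(z),\tilde z-z\rangle+\tfrac12B_a[\tilde z-z].$$
Suppose the system is infeasible. Farkas' lemma gives nonnegative multipliers $\rho(j,z)$, $\pi(z)$, $\rho'(i,z)$, $\lambda(a,z,\tilde z)$, $\lambda'(a,z,\tilde z)$ with
$$\sum_{\tilde z}\lambda(a,z,\tilde z)(\tilde z-z)=0,\qquad \sum_j\rho(j,z)+\sum_{a,\tilde z}\lambda(a,\tilde z,z)=\pi(z)+\sum_{a,\tilde z}\lambda(a,z,\tilde z).\tag{7}$$
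The same equations hold for $(\rho',\lambda',\pi)$, and
$$\sum\rho\,l_j(z)+\tfrac12\sum\lambda\,A_a[\tilde z-z]>\sum\rho'\,l_i'(z)+\tfrac12\sum\lambda'\,B_a[\tilde z-z].\tag{8}$$
By (7), the measures $\rho,\rho',\pi$ have equal mass, and
$$\sum\lambda\,|\tilde z-z|^2=\sum\pi\,|z|^2-\sum\rho\,|z|^2.\tag{9}$$
If that mass were zero, (9) and its primed version would make all multipliers vanish, contradicting (8). We normalize it to one.

*Step 2: a violated test.* Start a Markov chain at $(\mathbf j,Z_0)\sim\rho$. At $z$, the chain stops or moves to $\tilde z$ with label $a$, with probabilities proportional to $\pi(z)$ and $\lambda(a,z,\tilde z)$. Once stopped, it stays in place with label $1$.

Iterating the second equation of (7) shows that the expected number of visits to $z$, up to stopping, is at most the right side of that equation. Hence the chain stops almost surely. The law of its terminal point $Z$ is at most $\pi$, and so equals $\pi$. The expected transition counts are at most $\lambda$ and also satisfy (7), hence (9). They therefore equal $\lambda$.

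Let $\mathcal F_t$ record $\mathbf j$, the positions up to time $t$, and the labels up to time $t+1$. The first equation of (7) gives $Z_t=\mathbb E[Z|\mathcal F_t]$. Build a second chain from $(\rho',\lambda',\pi)$, and couple the two so that their terminal points coincide.

Retain only $Z$ and the information in $\mathcal F_{T-1}$ and $\mathcal F'_{T-1}$, and reveal everything at time $T$. This is a test. As $T\to\infty$, $\operatorname{Lo}(Z)$ and $\operatorname{Up}(Z)$ tend to the left and right sides of (8). So $Q(Z)<0$ for large $T$, a contradiction. The system is thus feasible for every finite $X$.

*Step 3: a single function.* The values $u(z),v(z)$ lie in a compact interval that does not depend on $X$. Convexity is a closed condition on collinear triples. By Tychonoff's theorem there are functions $u,v$ on $\mathbb R^d$ such that $l_j\le u\le v\le l_i'$ for all $i,j$, with $u-\frac12A_a[\cdot]$ convex and $v-\frac12B_a[\cdot]$ concave for both $a$.

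Let $f$ be the supremum of all functions $\tilde u\le v$ such that $\tilde u-\frac12A_a[\cdot]$ is convex for both $a$. Then $f$ is itself such a function, and $f\ge u$. For any $h$ and $a$, the function
$$z\mapsto\tfrac12\big(f(z+h)+f(z-h)\big)-\tfrac12B_a[h]$$
has the same convexity properties and is at most $v$. It is therefore at most $f$. So the continuous function $f-\frac12B_a[\cdot]$ is midpoint concave, and $f$ is admissible. It interpolates the sequence because $l_i\le f\le l_i'$. ∎

### 3.3 Near-minimizers with small coefficients

Assume (1), and discard the directions attached to pairs with $z_i=z_j$, which vanish. A direction attached to $(i,j)$ has *scale* $r_e=2^s$ if $2^{s-1}<|z_i-z_j|\le2^s$. Thus $|v_e|\le r_e$. Let $E_s$ be the set of directions of scale $2^s$. Put
$$V\theta=\sum_e\theta_ev_e,\qquad \chi_1(\theta)=\sum_e\theta_er_e,\qquad \chi_2(\theta)=\sum_e\theta_er_e^2,$$
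$$\Theta_R=\Big\{\theta\ge0:\ \sum_{e\in E_s}\theta_e\le R\text{ for every }s\Big\},\qquad q=\Big\lceil\frac{3}{2\gamma^2}\log\frac{15}{\gamma^3}\Big\rceil .$$

**Lemma 3.** *There is $R=R(n,\gamma)$, with $1\le R\le C(\log n)^{2q}$, such that the following holds. For every test, with $\sigma=\|\Delta\|_2$, there are a random point $U$ and random $\theta,\theta'\in\Theta_R$ satisfying*
$$U=z_{\mathbf j}+V\theta=z_{\mathbf i}+V\theta',\qquad \mathbb E\chi_2(\theta),\ \mathbb E\chi_2(\theta')\le R\sigma^2,\qquad Q(U)\le\min Q+\tfrac\gamma8\sigma^2 .$$

*Proof.* By (6), $Q$ is minimized at $z_{\mathbf i}+W^*$, where $W^*=\mathcal H^{-1}(\mathcal A\Delta-\Gamma)$. We have $\|W^*\|_2\le\sigma/\gamma^2$ and
$$Q(z_{\mathbf i}+W)-\min Q\le\tfrac3\gamma\|W-W^*\|_2^2 .$$
So an error of $\gamma\sigma/5$ in $L^2$ is acceptable. We make three approximations, each with error at most $\gamma\sigma/15$.

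*Step 1: a polynomial in place of the inverse.* Put
$$\mathcal P=\frac\gamma6\sum_{l=0}^{q-1}\Big(\mathrm{Id}-\frac\gamma6\mathcal H\Big)^l,\qquad W^1=\mathcal P(\mathcal A\Delta-\Gamma).$$
Then $\|W^1-W^*\|_2\le(1-2\gamma^2/3)^q\sigma/\gamma^2\le\gamma\sigma/15$. By Theorem 3, the operators $\mathcal P$ and $\mathcal P\mathcal A$ have norm at most $C(p^*)^q$ on $L^p$.

Each of these operators applies one scalar operator to all $x$-coordinates and another to all $y$-coordinates. Consequently $W^1=\sum_e\varphi_ev_e$, where, for $e$ attached to $(i,j)$, the coefficient $\varphi_e$ is such a scalar operator applied to $\pm\mathbf 1_{\{(\mathbf i,\mathbf j)=(i,j)\}}$. Let $\pi_e$ be the probability of this event. Then
$$\mathbb E|\varphi_e|^p\le\big(C(p^*)^q\big)^p\pi_e,\qquad \sum_e\pi_er_e^2\le16\sigma^2 .\tag{10}$$

*Step 2: removing tiny coefficients.* Let $\hat\varphi_e=\varphi_e\mathbf 1_{\{|\varphi_e|\ge\tau\}}$. By (10) with $p=3/2$, we have $\mathbb E|\varphi_e-\hat\varphi_e|^2\le C\sqrt\tau\,\pi_e$. Hence
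$$\Big\|\sum_e|\varphi_e-\hat\varphi_e|\,r_e\Big\|_2^2\le CN\sqrt\tau\,\sigma^2 .$$
Choose $\tau=(CN)^{-2}$, with $C\ge1$ large enough that this is at most $(\gamma\sigma/15)^2$. Now use (10) with $p=1+1/\log(1/\tau)$:
$$\mathbb E|\hat\varphi_e|\le\tau^{1-p}\,\mathbb E|\varphi_e|^p\le K\pi_e,\qquad K=C(\log n)^{2q}.\tag{11}$$

*Step 3: removing overloaded scales.* Let $O_s$ be the event $\sum_{e\in E_s}|\hat\varphi_e|>R-2$, and set
$$W=\sum_s\mathbf 1_{O_s^c}\sum_{e\in E_s}\hat\varphi_ev_e,\qquad W_s=\sum_{e\in E_s}\varphi_ev_e,\qquad X_s=\mathbf 1_{O_s}|W_s| .$$
Pointwise, $|W-W^1|\le\sum_e|\varphi_e-\hat\varphi_e|r_e+\sum_sX_s$. It remains to bound the last sum.

Let $\iota_s$ be the indicator of $2^{s-1}<|\Delta|\le2^s$, and let $P_s=\mathbb E\iota_s$. By (11), $\mathbb P(O_s)\le\eta P_s$ with $\eta=4K/(R-2)$. Since $W_s=\mathcal P(\mathcal A(\iota_s\Delta)-\iota_s\Gamma)$, we also have $\|W_s\|_6\le C2^sP_s^{1/6}$. Hölder's inequality gives
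$$\|X_s\|_3\le C\eta^{1/6}2^sP_s^{1/3},\qquad \|X_s\|_{3/2}\le C\eta^{1/2}2^sP_s^{2/3}.$$
Therefore, for $s\le t$,
$$\mathbb EX_sX_t\le C\eta^{2/3}2^{(s-t)/3}(4^sP_s)^{1/3}(4^tP_t)^{2/3}\le C\eta^{2/3}2^{(s-t)/3}(4^sP_s+4^tP_t).$$
Since $\sum_s4^sP_s\le4\sigma^2$, summation gives $\|\sum_sX_s\|_2^2\le C\eta^{2/3}\sigma^2$. Take $R=CK+8$, with $C\ge16$ large enough that this is at most $(\gamma\sigma/15)^2$.

Finally let $U=z_{\mathbf i}+W$. Moving each negative coefficient to the opposite direction gives $W=V\theta'$, with $\theta'\in\Theta_{R-2}$ and $\mathbb E\chi_2(\theta')\le16K\sigma^2$. A nonzero $\Delta$ is the sum of two directions of scale at most $2|\Delta|$. Adding them to $\theta'$ gives $\theta\in\Theta_R$ with $\mathbb E\chi_2(\theta)\le(16K+8)\sigma^2$. ∎

### 3.4 Smoothing by sparse random sums

The four functions of Lemma 1 agree to first order on the grid, but their Hessians may differ. We reconcile them by averaging over sparse random points. The sampling follows Maurey's empirical method [12]. Exponential weights are added to control second derivatives.

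**Lemma 4.** *Let $R\ge1$, $0<\delta<1$ and $k\ge CR\delta^{-1}\log^2(nR/\delta)$. Suppose that the sequence passes level $k$, and apply Lemma 1 to the extended sequence. Then for every $j\in I$ there are functions $\Phi_j,\Phi'_j$ on $\Theta_R$ such that:*

1. *$\Phi_j(\theta)-\frac12\hat A_a[V\theta]$ is convex and $\Phi'_j(\theta)-\frac12\hat B_a[V\theta]$ is concave, for both $a=1,2$;*
2. *$\Phi_j(\theta)$ and $\Phi_j'(\theta)$ differ from $F(z_j+V\theta)$ by at most $\delta\chi_2(\theta)$, for every $F\in\{F_1,F_2,G_1,G_2\}$.*

*Proof.* We construct $\Phi_j$. For $\Phi_j'$, apply the same construction to $-G_a$ and $-\hat B_a$, and change the sign. Define $\tau,m,w,\rho$ by
$$10MN^3R^3\sqrt\tau=\frac\delta4,\qquad m=\Big\lceil\frac{8MR}\delta\log\frac R\tau\Big\rceil,\qquad w=\Big\lceil4\log\frac{36m^3}{\tau^{3/2}}\Big\rceil,\qquad \rho=9me^{-w/4}.$$
Then $m\ge R$ and $4m^2\rho\le\tau^{3/2}$. The hypothesis, with a suitable $C$, gives $k\ge mw$.

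*Step 1: sampling.* Give each nonempty $E_s$ exactly $m$ slots. Each of them picks $e\in E_s$ with probability $\theta_e/R$, and is otherwise empty. Slot $\ell$ also has a standard exponential weight $\xi_\ell$. All picks and weights are independent. Put
$$Y=z_j+\frac Rm\sum_{\ell\text{ nonempty}}\xi_\ell v_{e(\ell)},\qquad \Psi_F(\theta)=\mathbb EF(Y).$$
The function $\Psi_F$ is a polynomial in $\theta$. We have $\mathbb EY=z_j+V\theta$ and $\mathbb E|Y-\mathbb EY|^2\le2R\chi_2(\theta)/m$. So each of the four functions satisfies
$$|\Psi_F(\theta)-F(z_j+V\theta)|\le\frac{MR}m\chi_2(\theta)\le\frac\delta8\chi_2(\theta).\tag{12}$$

Fix the picks, and let $\bar r$ be the largest picked scale, or $0$ if all slots are empty. At most $mw\le k$ picks have scale above $2^{-w}\bar r$. Round their coefficients down into $2^{-k}\mathbb Z\cap[0,k]$ and discard the other picks. The result is a grid point.

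Each rounding error is at most $2^{-k}+(\xi_\ell-k)_+$, whose $L^2$ norm is at most $3e^{-k/2}$. The discarded scales sum to at most $2m2^{-w}\bar r$. Hence
$$\mathbb E\big[\operatorname{dist}(Y,\text{grid})^2\,\big|\,\text{picks}\big]^{1/2}\le(3ke^{-k/2}+3m2^{-w})\,\bar r\le\rho\,\bar r.\tag{13}$$
The difference $F_1-F$ vanishes on the grid together with its gradient. Thus
$$|F_1-F|\le M\operatorname{dist}(\cdot,\text{grid})^2,\qquad |\nabla(F_1-F)|\le2M\operatorname{dist}(\cdot,\text{grid}).\tag{14}$$
Since $\mathbb E\bar r^2\le m\chi_2(\theta)$, we obtain
$$|\Psi_{F_1}(\theta)-\Psi_F(\theta)|\le M\rho^2m\,\chi_2(\theta)\le\tfrac\delta4\chi_2(\theta).\tag{15}$$

*Step 2: second derivatives.* The expectation is affine in the law of each slot. So $\partial_e\Psi_F$ is $1/R$ times the sum, over the slots of the scale of $e$, of the expectation with that slot set to $e$ minus the expectation with that slot empty. Such a difference becomes a derivative through the identity
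$$\mathbb E[\phi(\xi)-\phi(0)]=\mathbb E\phi'(\xi),\tag{16}$$
where $\xi$ is a standard exponential variable. Applying (16) in two slots gives
$$\partial_e\partial_{e'}\Psi_F=\frac1{m^2}\sum_{\ell\ne\ell'}\mathbb E\big[\langle\nabla^2F(Y)v_e,v_{e'}\rangle\,\big|\,e(\ell)=e,\ e(\ell')=e'\big],\tag{17}$$
where $\ell,\ell'$ run over the slots of the scales of $e,e'$. Here we assume that $F$ is $C^2$. The two consequences (18) and (19) extend to our functions by mollification, which preserves all curvature bounds. First,
$$|\partial_e\partial_{e'}\Psi_F|\le Mr_er_{e'}.\tag{18}$$

Second, let $\alpha$ be supported where $\theta_e>0$. Put $X_\ell=\frac{R\alpha_e}{m\theta_e}v_e$ if slot $\ell$ picks $e$, and $X_\ell=0$ if it is empty. The $X_\ell$ are independent, their sum $X$ has mean $V\alpha$, and
$$\sum_\ell\mathbb E|X_\ell|^2\le\frac Rm\sum_e\frac{\alpha_e^2r_e^2}{\theta_e}.$$
Formula (17) says that
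$$\nabla^2\Psi_F[\alpha]=\mathbb E\,\nabla^2F(Y)[X]-\sum_\ell\mathbb E\,\nabla^2F(Y)[X_\ell].$$
For $F=F_a$ we have $\hat A_a\preceq\nabla^2F\preceq M\,\mathrm{Id}$ and $\mathbb E\hat A_a[X]\ge\hat A_a[V\alpha]-M\sum_\ell\mathbb E|X_\ell|^2$. Therefore
$$\nabla^2\Psi_{F_a}[\alpha]\ge\hat A_a[V\alpha]-\frac{2MR}m\sum_e\frac{\alpha_e^2r_e^2}{\theta_e}.\tag{19}$$

*Step 3: both bounds for one function.* Call $e$ *regular* at $\theta$ if $\theta_e\ge\tau$ and $r_e\ge\tau\chi_1(\theta)$. Let $e,e'$ be regular with $r_{e'}\le r_e$. Apply (16) only in the slot of $e'$. This expresses $\partial_e\partial_{e'}\Psi_{F_1-F_a}$ as $1/(Rm)$ times a signed sum of at most $2m^2$ expectations of $\langle\nabla(F_1-F_a)(Y),v_{e'}\rangle$, each with two prescribed slots. In each of them, $\mathbb E\bar r\le r_e+m\chi_1(\theta)\le2mr_e/\tau$. By (13) and (14),
$$|\partial_e\partial_{e'}\Psi_{F_1-F_a}|\le8Mm^2\rho\,\tau^{-1}r_er_{e'}\le2M\sqrt\tau\,r_er_{e'}.\tag{20}$$

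Now let $\alpha$ be arbitrary and put $\beta_e=|\alpha_e|r_e$. In the quadratic form $\nabla^2\Psi_{F_1}[\alpha]-\hat A_a[V\alpha]$, estimate the terms with two regular indices by (19) and (20). By (18), the other terms have total absolute value at most
$$4M\Big(\sum_e\beta_e\Big)\Big(\sum_{e\text{ irregular}}\beta_e\Big)\le2MN\Big(\sqrt\tau\sum_e\beta_e^2+\frac1{\sqrt\tau}\sum_{e\text{ irregular}}\beta_e^2\Big).$$
Consequently, for both $a=1,2$,
$$\nabla^2\Psi_{F_1}[\alpha]-\hat A_a[V\alpha]\ge-\sum_e\beta_e^2\Big(\omega(\theta_e)+\frac{2MN}{\sqrt\tau}\mathbf 1_{\{r_e<\tau\chi_1(\theta)\}}\Big),\tag{21}$$
where
$$\omega(t)=4MN\sqrt\tau+\frac{2MR}{mt}\mathbf 1_{\{t\ge\tau\}}+\frac{2MN}{\sqrt\tau}\mathbf 1_{\{t<\tau\}} .$$

*Step 4: a small convex correction.* Let $\psi''=\omega$ with $\psi(0)=\psi'(0)=0$, and define
$$\Xi(\theta)=\sum_er_e^2\psi(\theta_e)+\frac{MNR^2}{\sqrt\tau}\sum_er_e^2\Big(\frac{\theta_e^2}{R^2}+\frac{2\tau\chi_1(\theta)}{r_e}-1\Big)_+^2 .$$
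Every term is convex and has a Lipschitz gradient on $\Theta_R$. In direction $\alpha$, the first sum has second derivative $\sum_e\beta_e^2\omega(\theta_e)$. Where $r_e<\tau\chi_1(\theta)$, the expression in parentheses exceeds $1$, so the corresponding term has second derivative at least $4MN\beta_e^2/\sqrt\tau$. These bounds hold almost everywhere on every segment. By (21), $\Phi_j=\Psi_{F_1}+\Xi$ has property 1.

To bound $\Xi$, note that $\psi(t)\le t\int_0^R\omega$ for $0\le t\le R$. Also, each term of the second sum is at most $4\tau^2\chi_1^2\le4\tau^2NR\chi_2$. Hence
$$0\le\Xi(\theta)\le\Big(10MN^3R^3\sqrt\tau+\frac{2MR}m\log\frac R\tau\Big)\chi_2(\theta)\le\frac\delta2\chi_2(\theta).$$
Together with (12) and (15), this proves property 2. ∎

## 4 Sufficient constraints for smooth convex–concave functions

We first record the exact conditions. They involve only the original data, and we state them for $L=1$.

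**Theorem 4** (exact interpolation). *A finite sequence is $\mathcal S_{\mu,1}$-interpolable if and only if, for every $\gamma\in(0,1/3]$ and every test,*
$$\mathbb E\big[f_{\mathbf i}-f_{\mathbf j}-\langle g_{\mathbf j},\Delta\rangle\big]\ge\tfrac12\mathbb E\langle\mathcal A\Delta,\Delta\rangle+\tfrac12\mathbb E\big\langle(\mathcal B-\mathcal A)^{-1}(\Gamma-\mathcal A\Delta),\,\Gamma-\mathcal A\Delta\big\rangle .\tag{22}$$

*Proof.* By (6), inequality (22) says that $\min Q\ge0$. Necessity follows from Lemmas 1 and 2. Conversely, Lemma 2 gives an interpolant in $\mathcal S_{\mu-3\gamma,1+3\gamma}$ for every $\gamma$. By the Arzelà–Ascoli theorem, these interpolants and their gradients converge locally uniformly along a sequence $\gamma\to0$. The limit is an interpolant in $\mathcal S_{\mu,1}$. ∎

Inequality (22) has the form of the smooth strongly convex condition of [2], with the two curvature constants replaced by martingale transforms. The family is infinite. Our main theorem replaces it by one finite system.

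**Theorem 5** (almost exact finite characterization). *For every $\varepsilon\in(0,1]$ there are constants $C_\varepsilon$ and $c_\varepsilon=O(\varepsilon^{-2}\log(2/\varepsilon))$ such that the following holds for all $0<\mu<L$, all $d_x,d_y$, and all sequences of $n\ge2$ points.*

1. *An $\mathcal S_{\mu,L}$-interpolable sequence passes every level.*
2. *A sequence that passes a level $k\ge C_\varepsilon(\log n)^{c_\varepsilon}$ is $\mathcal S_{\mu-\varepsilon L,\,L+\varepsilon L}$-interpolable.*

*In particular, a sequence is $\mathcal S_{\mu,L}$-interpolable if and only if it passes every level.*

*Proof.* For part 1, evaluate the interpolant on the grid and apply Theorem 1.

For part 2, normalize $L=1$ and put $\gamma=\varepsilon/3$. Take $R$ from Lemma 3 and $\delta=\gamma/(32R)$. Lemma 4 then applies whenever $k\ge C(\log n)^{4q+2}$, so we set $c_\varepsilon=4q+2$.

Fix a test, and take $U,\theta,\theta'$ from Lemma 3. The martingale $\theta^{(t)}=\mathbb E[\theta|\mathcal F_t]$ stays in the convex set $\Theta_R$. For $t\ge1$, both $\mathbf j$ and $a_t$ are $\mathcal F_{t-1}$-measurable. Property 1 of Lemma 4 and conditional Jensen's inequality therefore give
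$$\mathbb E\Phi_{\mathbf j}(\theta)\ge\mathbb E\Phi_{\mathbf j}(\theta^{(0)})+\tfrac12\sum_{t=1}^T\mathbb E\hat A_{a_t}[D_t(U-z_{\mathbf j})].$$
Since $F_1-\frac12\hat A_1[\cdot]$ is convex and $F_1$ interpolates the data,
$$F_1(z_{\mathbf j}+V\theta^{(0)})\ge f_{\mathbf j}+\langle g_{\mathbf j},V\theta^{(0)}\rangle+\tfrac12\hat A_1[V\theta^{(0)}],$$
where $V\theta^{(0)}=D_0(U-z_{\mathbf j})$. Apply property 2 of Lemma 4 at $\theta$ and at $\theta^{(0)}$. By linearity, $\mathbb E\chi_2(\theta^{(0)})=\mathbb E\chi_2(\theta)\le R\sigma^2$. Recalling that $\hat A_a=A_a+\gamma\,\mathrm{Id}$, we obtain
$$\mathbb EF_1(U)\ge\operatorname{Lo}(U)+\tfrac\gamma2\|U-z_{\mathbf j}\|_2^2-2\delta R\sigma^2 .$$

Argue in the same way with $\Phi'_{\mathbf i}$, $\theta'$ and the second filtration. Here we compare $\Phi'_{\mathbf i}$ with $G_1$ at time $0$ and with $F_1$ at time $T$. This gives
$$\mathbb EF_1(U)\le\operatorname{Up}(U)-\tfrac\gamma2\|U-z_{\mathbf i}\|_2^2+2\delta R\sigma^2 .$$
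Since $\|U-z_{\mathbf i}\|_2^2+\|U-z_{\mathbf j}\|_2^2\ge\sigma^2/2$, the last two bounds imply
$$Q(U)\ge\tfrac\gamma4\sigma^2-4\delta R\sigma^2=\tfrac\gamma8\sigma^2 .$$
By Lemma 3, $\min Q\ge0$. The test was arbitrary, so Lemma 2 provides an admissible interpolant of the original sequence. It belongs to $\mathcal S_{\mu-\varepsilon,1+\varepsilon}$.

The last assertion follows by letting $\varepsilon\to0$, as in the proof of Theorem 4. ∎

## 5 Application: comparing the levels

### 5.1 A sequence that separates levels 0 and 1

Let $d_x=d_y=1$ and $\nu=\sqrt{L^2-\mu^2}$. For $i\in\{-1,0,1\}$, put
$$z_i=(i,0),\qquad g_i=(\mu i,\ \nu|i|),\qquad f_i=\tfrac\mu2i^2 .$$
Each pair of these points is interpolated by one of the functions $\frac\mu2(x^2-y^2)\pm\nu xy$ and $\frac\mu2(x^2-y^2)+\nu y$. All three belong to $\mathcal S_{\mu,L}$. So the sequence satisfies (1)–(4), and every other valid pairwise constraint.

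Suppose that $f\in\mathcal S_{\mu',L'}$ interpolates it. Then, for every $y$,
$$-\tfrac{L'}2y^2\le f(0,y)\le\tfrac12\big(f(1,y)+f(-1,y)\big)-\tfrac{\mu'}2\le\tfrac{\mu-\mu'}2+\nu y-\tfrac{\mu'}2y^2 .\tag{23}$$
Taking the discriminant gives
$$(L'-\mu')(\mu-\mu')\ge L^2-\mu^2 .$$
No finite $L'$ works with $\mu'=\mu$. For any $0<\mu'<\mu$, we get $L'/\mu'\ge4(\kappa^2-1)$, where $\kappa=L/\mu$. Thus Theorem 5 has no analogue at level $0$.

Level $1$ already rejects this sequence. Its grid contains the three points $(i,y)$ with $y=-\nu/L$. At these points, the chain (23) with $(\mu',L')=(\mu,L)$ follows from (2) and (4), the first link being derived as in Lemma 1. The chain implies $\nu y+\frac{L-\mu}2y^2\ge0$, which is false.

### 5.2 SDP program for performance estimation

Index the grid by the tuples $(j,e_1,t_1,\dots,e_k,t_k)$. There are $n\,(4n^2(k2^k+1))^k$ of them. Form the Gram matrix of the $x_i$ and all $x$-gradients, and the Gram matrix of the $y_i$ and all $y$-gradients. Every grid point is a fixed linear combination of the data. So (1)–(4) are linear in these two matrices and in the function values. For $k=\lceil C_\varepsilon(\log n)^{c_\varepsilon}\rceil$ and fixed $\varepsilon$, this is a semidefinite system of size $\exp((\log n)^{O(1)})$.

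Fix a first-order method with given step sizes, such as simultaneous or alternating gradient descent–ascent, whose analysis involves $n$ points including the saddle point. Fix also an initial condition and a performance criterion, both linear in the Gram matrices and function values of these points. Let $\mathcal W(\mu,L)$ be the worst case over $\mathcal S_{\mu,L}$ in all dimensions. Let $\mathcal W_k$ be the value of the SDP that uses level $k$ in place of interpolability.

**Corollary 1.** *If $0<\varepsilon<\mu/L$ and $k\ge C_\varepsilon(\log n)^{c_\varepsilon}$, then*
$$\mathcal W(\mu,L)\le\mathcal W_k\le\mathcal W(\mu-\varepsilon L,\ L+\varepsilon L).$$

*Proof.* The first inequality follows from part 1 of Theorem 5. For the second, factor the Gram matrices of a feasible solution. This gives a sequence that passes level $k$ in some dimension. Part 2 supplies a function on which the method generates exactly these data. ∎

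## 6 Conclusion

The pairwise inequalities of [4], imposed on a grid of quasi-polynomial size, characterize smooth convex–concave interpolation up to any fixed perturbation of $\mu$ and $L$. They therefore bound the worst case of a fixed-step method from both sides. The level required by our proof grows quickly as $\varepsilon$ decreases and is too large for direct computation. We do not know whether a system of polynomial size can achieve the same accuracy.
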